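# A Short Proof of Geometric Convergence of Gradient Play for Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex games whose players see each other's actions only through estimates exchanged over an undirected graph. Tatarenko, Shi and Nedić showed that the gradient play algorithm GRANE converges geometrically when the game mapping is restricted strongly monotone. We give a short, self-contained proof of this theorem with its full range of parameters, its step size and its rate. Earlier proofs compare the local estimates with their average. We compare them with the joint action actually played. This leaves one error term instead of three, and completing a square absorbs it. The argument needs monotonicity only on the joint action set and improves the original constant. It also shows that the accelerated algorithm Acc-GRANE converges, without modification, in the same class of games.

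## I. Introduction

In a game on a network, a player's cost may depend on actions she cannot observe. She can then keep an estimate of the joint action, mix it with her neighbors' estimates, and take gradient steps in her own action. Tatarenko, Shi and Nedić [1] wrote such a procedure, GRANE, as the projection method for an *augmented game mapping*. Their most general result [1, Theorem 9] gives a geometric rate for games with restricted strongly monotone mappings. Its difficulty lies in passing this monotonicity from the game mapping to the augmented one.

The standard approach goes back to Gadjov and Pavel [2]. It splits the matrix of estimates orthogonally into an average and a disagreement. The game term then expands into four inner products, three of which are errors. The paper [1] controls them with an auxiliary parameter and two cases. The shortest version known to us is Pavel's [3, Lemma 3], which collects them in a $2\times2$ matrix. It is used for a proximal method in [4] and for GRANE in [5, Theorem 2]. The same splitting underlies the analyses of related algorithms in [5, Theorem 1] and [6]. The average of the estimates need not be feasible, so these arguments use monotonicity and Lipschitz continuity outside the action sets.

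This paper replaces the average by the joint action that is played. Every player knows her own action, so the resulting error matrix has zero diagonal. The gradient part of the augmented mapping is diagonal, so two of the three error terms vanish. The proof of [1, Theorem 9], which is Theorem 1 below, then consists of Lemmas 1–3 and the textbook Proposition 1. It has no case distinction and no auxiliary matrix.

Measuring estimates against true actions is familiar from the continuous-time analyses of Ye and Hu [7] and of [2, Section V-B]. Our observation is that this choice gives restricted strong monotonicity directly, in the Frobenius norm and with a constant at least as large as that of [1].

Section II describes the game, and Section III proves the key inequality. Section IV derives the rates, including a supplementary result on Acc-GRANE, and compares the proof with earlier ones. Section V shows that a constant used in the other two convergence theorems of [1] is incorrect. Section VI concludes. All references to statements in [1] concern its arXiv version of September 2018.

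**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices. The diagonal of a matrix $A$ is $\operatorname{diag}(A)$, and $\operatorname{Diag}(v)$ is the diagonal matrix with diagonal $v$. The projection $\mathcal P_Q$ onto a nonempty closed convex set $Q$ is nonexpansive. A point $p\in Q$ equals $\mathcal P_Q\{w\}$ if and only if $\langle w-p,z-p\rangle\le0$ for all $z\in Q$.

## II. Nash Equilibria in Networked Games

### A. Problem Formulation

There are $n\ge2$ players. Player $i$ has a cost $J_i(x_i,x_{-i})$ and an action set $\Omega_i\subseteq\mathbb R$. For vector actions, matrix entries become blocks and the proofs are the same. The set $\Omega=\Omega_1\times\dots\times\Omega_n$ has more than one point, since otherwise there is nothing to seek. A point $x^*\in\Omega$ is a *Nash equilibrium* if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$. The *game mapping* is
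$$\mathbf F(x)=[\nabla_1J_1(x),\dots,\nabla_nJ_n(x)]^T,\qquad \nabla_i=\partial/\partial x_i .$$

**Assumption 1.** Each $\Omega_i$ is closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** On the set where $x_i\in\Omega_i$ and $x_{-i}\in\mathbb R^{n-1}$, the function $\nabla_iJ_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in $x_{-i}$.

**Assumption 3.** The mixing matrix $W$ is symmetric and nonnegative, and $W\mathbf 1=\mathbf 1$. Its positive entries define a connected graph.

**Assumption 4.** There is $\mu>0$ such that, for every Nash equilibrium $x^*$,
$$\langle\mathbf F(x)-\mathbf F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\text{for all }x\in\Omega .$$

These are Assumptions 1, 3, 4 and 5 of [1], except that the last is imposed there on all of $\mathbb R^n$. We put
$$L=\max_i\sqrt{L_i^2+L_{-i}^2},\qquad H=\max_iL_{-i}.$$

By Assumption 3, $I-W$ is positive semidefinite and its null space is spanned by $\mathbf 1$. Let $\sigma$ be its smallest nonzero eigenvalue and $\bar\sigma$ its largest. For $v\in\mathbb R^n$ with mean $\bar v$, and any $j\in[n]$,
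$$v^T(I-W)v\ \ge\ \sigma\|v-\bar v\mathbf 1\|^2=\frac\sigma n\sum_{i<l}(v_i-v_l)^2\ \ge\ \frac\sigma n\sum_{i}(v_i-v_j)^2. \tag{1}$$
This is the pairwise form of the spectral gap [8], with only the pairs containing $j$ retained.

### B. Existence of a Nash Equilibrium

By convexity, $x^*\in\Omega$ is a Nash equilibrium if and only if
$$\nabla_iJ_i(x^*)(x_i-x_i^*)\ge0\qquad\text{for all }i\in[n],\ x_i\in\Omega_i. \tag{2}$$
Equivalently, $x^*$ is a fixed point of $x\mapsto\mathcal P_\Omega\{x-t\mathbf F(x)\}$, where $t>0$ is arbitrary. This self-map of $\Omega$ is continuous by Assumption 2. If $\Omega$ is compact, Brouwer's theorem therefore gives an equilibrium.

Given an equilibrium $x^*$, apply Assumptions 2 and 4 to a point of $\Omega$ that differs from $x^*$ in exactly one coordinate $i$. This gives $\mu\le L_i$, and hence
$$\mu\le L. \tag{3}$$

## III. Properties of the Augmented Game Mapping

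### A. Estimation Matrices

Player $i$ holds an estimate $x_{(i)}\in\mathbb R^n$ of the joint action, whose $i$th coordinate is her own action. The estimates form the rows of a matrix $\mathbf x$ in the closed convex set
$$\Omega_a=\{\mathbf x\in\mathbb R^{n\times n}:\operatorname{diag}(\mathbf x)\in\Omega\}.$$
For $\Lambda=\operatorname{Diag}(\alpha_1,\dots,\alpha_n)$ with all $\alpha_i>0$, the augmented mapping of [1] is
$$\mathbf F_a(\mathbf x)=(I-W)\mathbf x+\Lambda\tilde{\mathbf F}(\mathbf x),\qquad \tilde{\mathbf F}(\mathbf x)=\operatorname{Diag}\big(\nabla_1J_1(x_{(1)}),\dots,\nabla_nJ_n(x_{(n)})\big).$$
In this section $x^*$ is a Nash equilibrium and $\mathbf x^*=\mathbf 1(x^*)^T$.

**Lemma 1.** *Under Assumptions 1–3, $\langle\mathbf F_a(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge0$ for all $\mathbf x\in\Omega_a$. Moreover, $\mathbf F_a$ is Lipschitz on $\Omega_a$ with the constant*
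$$L_{\mathbf F_a}=\bar\sigma+\max_i\alpha_i\sqrt{L_i^2+L_{-i}^2}.$$

*Proof.* The first claim follows from $(I-W)\mathbf x^*=0$ and (2). For the second, Assumption 2 and the Cauchy–Schwarz inequality give
$$|\nabla_iJ_i(x_{(i)})-\nabla_iJ_i(y_{(i)})|^2\le(L_i^2+L_{-i}^2)\|x_{(i)}-y_{(i)}\|^2.$$
Multiplying by $\alpha_i^2$ and summing bounds the Lipschitz constant of $\Lambda\tilde{\mathbf F}$. The linear part adds $\bar\sigma$. ∎

### B. Restricted Strong Monotonicity

The next lemma is the core of the proof.

**Lemma 2.** *Let Assumptions 1–4 hold and $\Lambda=\alpha I$. Put*
$$K=\mu+\tfrac12\sqrt n\,H,\qquad m_\alpha=\frac\alpha n\Big(\mu-\frac{\alpha K^2}{\sigma}\Big). \tag{4}$$
*If $m_\alpha>0$, then for all $\mathbf x\in\Omega_a$,*
$$\langle\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge m_\alpha\|\mathbf x-\mathbf x^*\|^2 .$$

*Proof.* Let $x=\operatorname{diag}(\mathbf x)\in\Omega$ be the joint action played, and let $\mathbf d=\mathbf x-\mathbf x^*$. Put
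$$a=\|\mathbf 1x^T-\mathbf x^*\|=\sqrt n\,\|x-x^*\|,\qquad b=\|\mathbf x-\mathbf 1x^T\|,\qquad s=a+b\ge\|\mathbf d\|.$$
Apply (1) to the $j$th column of $\mathbf d$ and sum over $j$. Since $\mathbf d_{ij}-\mathbf d_{jj}=\mathbf x_{ij}-x_j$, we get
$$\langle(I-W)\mathbf d,\mathbf d\rangle\ge\frac\sigma n\,b^2. \tag{5}$$
The vectors $x_{(i)}$ and $x$ have the same $i$th coordinate. By Assumption 2, the vector with entries $r_i=\nabla_iJ_i(x_{(i)})-\nabla_iJ_i(x)$ therefore satisfies $\|r\|\le Hb$. As $\tilde{\mathbf F}$ is diagonal, Assumption 4 gives
$$\langle\tilde{\mathbf F}(\mathbf x)-\tilde{\mathbf F}(\mathbf x^*),\mathbf d\rangle=\langle\mathbf F(x)-\mathbf F(x^*)+r,\,x-x^*\rangle\ge\frac\mu n\,a^2-\frac H{\sqrt n}\,ab. \tag{6}$$
Combine (5) and (6), use $a^2\ge s^2-2sb$ and $a\le s$, and complete the square in $b$:
$$n\langle\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*),\mathbf d\rangle\ \ge\ \alpha\mu s^2-2\alpha Ksb+\sigma b^2\ \ge\ \Big(\alpha\mu-\frac{\alpha^2K^2}\sigma\Big)s^2\ \ge\ nm_\alpha\|\mathbf d\|^2 .$$
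∎

The rate in [1] is expressed through a different constant, which contains a free parameter $\beta>0$:
$$\mu_{r,\mathbf F_a}=\min\Big\{\alpha\Big(\frac\mu n-L(\beta^2+2\beta)\Big),\ \ \sigma,\ \ \frac{\sigma\beta^2}{1+\beta^2}-\alpha L\Big\}. \tag{7}$$
The next lemma serves only to check that $m_\alpha$ is at least as good.

**Lemma 3.** *Under Assumptions 1–4, if $\mu_{r,\mathbf F_a}>0$, then $m_\alpha\ge\mu_{r,\mathbf F_a}$.*

*Proof.* By (3) and $H\le L$, we have $K^2\le3nL^2$. Positivity of the first entry in (7), together with (3), gives $\beta<1$. Positivity of the last gives $\alpha L<\sigma\beta^2$. Thus
$$\frac{\alpha K^2}{n\sigma}\le3L\beta^2\le L(\beta^2+2\beta),$$
so $m_\alpha$ is at least the first entry in (7). ∎

## IV. Geometric Rates of the Gradient Algorithms

### A. Algorithms for Restricted Strongly Monotone Variational Inequalities

Let $Q$ be a closed convex set with more than one point in a Euclidean space, and let $g$ be $M$-Lipschitz on $Q$. Suppose that $x^*\in Q$ and $m>0$ satisfy
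$$\langle g(x^*),z-x^*\rangle\ge0,\qquad\langle g(z)-g(x^*),z-x^*\rangle\ge m\|z-x^*\|^2\qquad\text{for all }z\in Q. \tag{8}$$
Then $\gamma=M/m\ge1$. We first recall the classical estimate for the projection method.

**Proposition 1.** *If $x^0\in Q$ and $x^{k+1}=\mathcal P_Q\{x^k-\lambda g(x^k)\}$ with $\lambda=m/M^2$, then*
$$\|x^k-x^*\|^2\le\exp\{-k/\gamma^2\}\,\|x^0-x^*\|^2.$$

*Proof.* The first inequality in (8) says that $x^*=\mathcal P_Q\{x^*-\lambda g(x^*)\}$. Nonexpansiveness and the second inequality give
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*-\lambda(g(x^k)-g(x^*))\|^2\le(1-2\lambda m+\lambda^2M^2)\|x^k-x^*\|^2.$$
The factor equals $1-1/\gamma^2\le\exp\{-1/\gamma^2\}$. ∎

The rest of this subsection is not needed for the main theorem. The accelerated method of Nesterov and Scrimali [9] starts from $y^0\in Q$ and uses the weights $\lambda_0=1$, $S_k=\sum_{t=0}^k\lambda_t$ and $\lambda_{k+1}=S_k/\gamma$. Its iterates and outputs are
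$$x^k=\mathcal P_Q\Big\{\sum_{t=0}^k\frac{\lambda_t}{S_k}\Big(y^t-\frac{g(y^t)}m\Big)\Big\},\qquad y^{k+1}=\mathcal P_Q\Big\{x^k-\frac{g(x^k)}M\Big\},\qquad\tilde y^k=\sum_{t=0}^k\frac{\lambda_t}{S_k}y^t. \tag{9}$$
We write out their estimate sequence argument to show that (8) suffices for it.

**Proposition 2.** *Let $f(y^0)=\sup_{y\in Q}\{\langle g(y),y^0-y\rangle+\frac m2\|y^0-y\|^2\}$. Then*
$$\frac m2\|\tilde y^k-x^*\|^2\le f(y^0)\,\gamma^2\exp\Big\{-\frac k{\gamma+1}\Big\}.$$

*Proof.* Define
$$\Psi_k(z)=\sum_{t=0}^k\lambda_t\Big(\langle g(y^t),y^t-z\rangle-\frac m2\|z-y^t\|^2\Big),\qquad\Delta_k=\max_{z\in Q}\Psi_k(z).$$
By (8) and convexity of the squared norm, $\Delta_k\ge\Psi_k(x^*)\ge\frac m2S_k\|\tilde y^k-x^*\|^2$. Also $S_k=(1+1/\gamma)^k\ge\exp\{k/(\gamma+1)\}$. It remains to show that $\Delta_{k+1}\le\Delta_k$ and $\Delta_0\le\gamma^2f(y^0)$.

Up to a constant, $\Psi_k(z)=-\frac12mS_k\|z-w\|^2$, where $w$ is the point projected in the definition of $x^k$. Hence $\Psi_k(z)\le\Delta_k-\frac12mS_k\|z-x^k\|^2$ on $Q$. Write $x=x^k$ and $y=y^{k+1}$. For $z\in Q$, the projection inequality for $y$ and Lipschitz continuity give
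$$\langle g(y),y-z\rangle\le M\langle x-y,y-z\rangle+M\|x-y\|\,\|y-z\|\le\frac M2\|x-z\|^2.$$
Since $M\lambda_{k+1}=mS_k$, it follows that $\Psi_{k+1}(z)\le\Delta_k$.

Finally, let $z\in Q$, $h=z-y^0$ and $\tau=1/(2\gamma-1)\in(0,1]$. Taking $y=y^0+\tau h$ in the definition of $f$ gives
$$f(y^0)\ge-\tau\langle g(y^0),h\rangle-\Big(M-\frac m2\Big)\tau^2\|h\|^2=\tau\Psi_0(z).$$
As $f(y^0)\ge0$, we obtain $\Delta_0\le(2\gamma-1)f(y^0)\le\gamma^2f(y^0)$. ∎

### B. Convergence of the Distributed Algorithms

In the matrix form analyzed in [1], GRANE is
$$\mathbf x^0\in\Omega_a,\qquad\mathbf x^{k+1}=\mathcal P_{\Omega_a}\{\mathbf x^k-\lambda\mathbf F_a(\mathbf x^k)\}.$$
Acc-GRANE is (9) with $Q=\Omega_a$, $g=\mathbf F_a$ and $M=L_{\mathbf F_a}$. Both are distributed. Row $i$ of $\mathbf F_a(\mathbf x)$ uses only $J_i$ and the estimates of player $i$ and her neighbors, and the projection acts separately on each diagonal entry.

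We can now prove the main theorem.

**Theorem 1.** *Let Assumptions 1–4 hold and let the action sets be compact. Then the game has exactly one Nash equilibrium $x^*$. Let $\Lambda=\alpha I$ and $0<m\le m_\alpha$. In particular, one may take $m=\mu_{r,\mathbf F_a}$ for any $\alpha,\beta>0$ that make (7) positive. Then GRANE with $\lambda=m/L_{\mathbf F_a}^2$ satisfies*
$$\|\mathbf x^k-\mathbf x^*\|^2\le\exp\Big\{-\frac k{\gamma^2}\Big\}\|\mathbf x^0-\mathbf x^*\|^2,\qquad\gamma=\frac{L_{\mathbf F_a}}m, \tag{10}$$
*where $\mathbf x^*=\mathbf 1(x^*)^T$.*

*Proof.* An equilibrium exists by Section II-B. For any equilibrium, Lemmas 1 and 2 give (8) with $Q=\Omega_a$ and $g=\mathbf F_a$, so Proposition 1 gives (10). The iterates do not depend on which equilibrium was chosen, and they have only one limit. Hence the equilibrium is unique. The choice $m=\mu_{r,\mathbf F_a}$ is allowed by Lemma 3. ∎

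**Remark 1.** The case $m=\mu_{r,\mathbf F_a}$ is [1, Theorem 9] with two misprints corrected. First, the factor $\|\mathbf x^0-\mathbf x^*\|^2$ is omitted there, although it is needed already at $k=0$. Second, the constant $L_{\mathbf F}$ in [1, Lemma 3] is printed with an extra factor $\alpha$. Its proof uses it as the Lipschitz constant of $\tilde{\mathbf F}$ obtained in [1, Lemma 1], which is our $L$.

Replacing Proposition 1 by Proposition 2 in the last proof gives the following result. The authors of [1] proposed modifying Acc-GRANE so that it applies without strong monotonicity of $\mathbf F_a$. No modification is needed. Related accelerated methods were already known to converge under conditions of the type (8); see [6], [10].

**Theorem 2.** *Under the hypotheses of Theorem 1, Acc-GRANE with the parameter $m$ satisfies*
$$\frac m2\|\tilde{\mathbf y}^k-\mathbf x^*\|^2\le f(\mathbf y^0)\,\gamma^2\exp\Big\{-\frac k{\gamma+1}\Big\}, \tag{11}$$
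*where $f$ is as in Proposition 2.*

The proof of Proposition 2 also gives (11) with the always finite number $\Delta_0$ in place of $f(\mathbf y^0)\gamma^2$.

**Remark 2.** Compactness was used only for existence. It can be dropped if $\mathbf F$ is strongly monotone on $\Omega$. Indeed, the computation in Proposition 1 then shows that the map in Section II-B is a contraction for small $t$.

Suppose in addition that, for an arbitrary $\Lambda$, the mapping $\mathbf F_a$ is strongly monotone on $\Omega_a$ with a constant $m$. Then Lemma 1 and Propositions 1 and 2 give (10) and (11) directly. This proves [1, Theorems 7 and 8] for every valid strong monotonicity constant. The particular constant proposed in [1, Lemma 2] is not always valid, as Section V shows.

### C. Discussion

To see where the proof saves work, write $\mathbf x=\mathbf c+\mathbf n$, where $\mathbf c$ has equal rows. The game term is
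$$\begin{aligned}\langle\tilde{\mathbf F}(\mathbf x)-\tilde{\mathbf F}(\mathbf x^*),\mathbf x-\mathbf x^*\rangle={}&\langle\tilde{\mathbf F}(\mathbf c)-\tilde{\mathbf F}(\mathbf x^*),\mathbf c-\mathbf x^*\rangle+\langle\tilde{\mathbf F}(\mathbf x)-\tilde{\mathbf F}(\mathbf c),\mathbf c-\mathbf x^*\rangle\\&+\langle\tilde{\mathbf F}(\mathbf c)-\tilde{\mathbf F}(\mathbf x^*),\mathbf n\rangle+\langle\tilde{\mathbf F}(\mathbf x)-\tilde{\mathbf F}(\mathbf c),\mathbf n\rangle .\end{aligned}$$
With the usual choice $\mathbf c=\frac1n\mathbf 1\mathbf 1^T\mathbf x$, all four terms must be estimated. Moreover, this $\mathbf c$ need not lie in $\Omega_a$, so Assumption 2 does not by itself justify the estimates. The work [3] assumes global Lipschitz continuity, while the proof of [1, Lemma 3] takes $\mathbf c\in\Omega_a$ for granted.

With $\mathbf c=\mathbf 1\operatorname{diag}(\mathbf x)^T$, the second line is zero and $\mathbf c$ is always feasible. The constants $L_i$ do not enter Lemma 2 at all. The price is the loss of orthogonality, which costs only the triangle inequality and the last step of (1).

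The shorter argument also improves the rate of [1]. Let $\kappa=L/\mu$ and $\chi=\bar\sigma/\sigma$. The constant $m_\alpha$ is positive for $0<\alpha<\sigma\mu/K^2$ and largest at the midpoint of this interval. There, with $m=m_\alpha$,
$$\gamma=2n\kappa+n\Big(2+\frac{\sqrt n\,H}\mu\Big)^2\chi\ \le\ 11\,n^2\kappa^2\chi .$$
In contrast, positivity of (7) forces $\beta<1/(2n\kappa)$ and $\alpha<\sigma\beta^2/L$. Since $\mu_{r,\mathbf F_a}\le\alpha\mu/n$, this gives $L_{\mathbf F_a}/\mu_{r,\mathbf F_a}>4n^3\kappa^3\chi$. We do not claim a uniform improvement on the constant of [3]. It can be better than $m_\alpha$ when $\mathbf F$ has a global Lipschitz constant much smaller than $\sqrt n\,H$.

## V. An Example

We show that the qualification in Remark 2 is necessary. Take
$$n=15,\qquad W=\tfrac1{15}\mathbf 1\mathbf 1^T,\qquad J_i(x)=\tfrac12x_i^2,\qquad\Omega_i=[-1,1],\qquad\alpha_i=\alpha=\tfrac32 .$$
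Then $\mu=L_i=\sigma=\bar\sigma=1$, $L_{-i}=0$, $L_{\mathbf F_a}=5/2$ and $\mathbf x^*=0$. The constant of [1, Lemma 2] is $m=\min\{\sigma,\alpha\mu/n\}=1/10$, which gives $\gamma=25$.

Here $\mathbf F_a$ is linear, self-adjoint and positive semidefinite. Its Rayleigh quotient at $2\cdot\mathbf 1\mathbf 1^T-I$ is $(14+22.5)/855$. Hence its smallest eigenvalue satisfies $\theta<0.043<m$. Start both algorithms at an eigenvector for $\theta$ that lies in $\Omega_a$. All points to be projected are then multiples of it with coefficients in $(0,1]$, so the projections are inactive.

Each step of GRANE multiplies the squared error by
$$(1-0.016\,\theta)^2>0.9986>\exp\{-1/625\}.$$
Thus (10) fails for this $m$, even with a larger constant factor.

For Acc-GRANE, put $q=1-0.4\,\theta$. Then $\mathbf x^0=(1-10\theta)\mathbf y^0$, $\mathbf y^{k+1}=q\,\mathbf x^k$ and
$$\mathbf x^{k+1}=\frac{25+(1-10\theta)q}{26}\,\mathbf x^k .$$
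The last coefficient is at least $q$, so $\|\tilde{\mathbf y}^k\|\ge\frac12q^k\|\mathbf y^0\|$. However, $q^2>0.965>\exp\{-1/26\}$.

It remains to check that $f(\mathbf y^0)$ is finite. Let $\mathbf z$ be the off-diagonal part of $\mathbf y\in\Omega_a$. The diagonal is bounded, so by (1) the expression under the supremum is at most $(\frac1{20}-\frac1{15})\|\mathbf z\|^2+O(1+\|\mathbf z\|)$. This is bounded above. Hence (11) also fails for this $m$ when $k$ is large.

## VI. Conclusion

Comparing the local estimates with the joint action actually played reduces the geometric convergence of GRANE to two short estimates and a completed square. The proof recovers [1, Theorem 9] with all its parameters, needs monotonicity only at feasible actions, and extends to Acc-GRANE. A natural next question is whether the same comparison removes the global monotonicity assumption from the analyses of the direct methods in [5] and [6].
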